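\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\newcommand{\Qb}{\bar{Q}_0}
\newcommand{\Gb}{\bar{G}_0}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{o_{\mathrm{p}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Honest inference on the average treatment effect that adapts to instrumental basis functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outcome-adaptive methods shorten confidence intervals for a treatment effect by removing instruments from the propensity score. Their coverage is guaranteed only pointwise, and in a nonparametric model no uniformly valid interval can share the gain. We show that this changes if the outcome regression is known to be monotone in each suspected instrument. We derive the efficiency bound for uniformly valid confidence limits. It is the usual bound, with the propensity score replaced by its monotone regression within level sets of the outcome regression, and it can be finite when the usual bound is infinite. A single interval, valid at every sample size under Normal errors, attains the bound to within a factor $1+\epsilon$ in any dimension and without a model for the propensity score. We then remove all overlap conditions and determine the price of not knowing which basis functions are instrumental. With one covariate and $K$ active basis functions, the price is a factor $K^{1/6}$. Where an oracle attains length $n^{-1/2}$, the best length that can be guaranteed is $n^{-4/9}$ with one covariate and $n^{-1/3}$ with two or more monotone covariates. All three exponents are sharp.
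\end{abstract}

\section{Introduction}

Observational studies of a treatment effect must adjust for covariates, and the precision of the adjusted estimate depends on the inverse of the propensity score \citep{hahn98}. A covariate that predicts the treatment but not the outcome, called an \emph{instrument}, drives this score toward zero or one and removes no bias. It inflates the efficiency bound \citep{hahn04} and can make the bound infinite, in which case regular $n^{1/2}$-consistent estimation is impossible \citep{khan10}.

Several methods learn from the outcomes what can be left out. \citet{shortreed17} screen variables. \citet{ju18} observed that a confounder may act as an instrument over part of its range, and proposed the outcome highly adaptive lasso to screen out such \emph{instrumental basis functions}. \citet{benkeser20} condition the propensity score on the outcome regression, and \citet{laan23} give a general theory of these super-efficient procedures. The resulting intervals are justified at a fixed distribution, or locally within the learned submodel, under conditions on the selection step. They are not uniformly valid, because a weak confounder cannot be told from an instrument \citep{leeb05}. An analyst would like an interval that is short when instruments are present and that keeps its level when they are not.

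Shape constraints are known to permit adaptation of this kind. \citet{cailow04} and \citet{ak18} show how to direct an interval at prespecified convex submodels, \citet{rieder00} studies one-sided inference over tangent cones, and \citet{ketz21} exploit known signs in linear regression. For the value of a monotone function at a point, \citet{clx13} construct an interval that is within a constant factor of the best possible at every function; \citet{kwon20} treat several covariates. For treatment effects, \citet{ak21} and \citet{hw21} control the worst-case bias over a function class, \citet{mou22} give risk bounds for monotone regressions under strict overlap, and \citet{khan23} use monotonicity for partial identification. These works do not say how much a uniformly valid interval can gain from instrumental basis functions whose number and location are unknown.

In this work, we answer that question when the direction of any effect of a suspected instrument is known. This is a regression analogue of the monotone instrumental variable assumption of \citet{manski00}. We find the efficiency bound for uniformly valid confidence limits (Theorem \ref{t1}) and construct an interval that nearly attains it (Theorem \ref{t2}). We then allow arbitrary covariates and treatment assignments, with no overlap condition. There we obtain matching upper and lower bounds on the cost of adaptation (Theorems \ref{t3} and \ref{t4}). In particular, the function-by-function optimality of \citet{clx13} fails for treatment effects, by a power of $n$ that we determine. With one covariate, the optimal exponent is attained by a new matching rule, which caps the weight of each treated unit according to the local uncertainty about the outcome regression.

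Section \ref{back} sets out the model. Section \ref{meth} gives the procedures and the theorems, and Section \ref{ill} works through an example. Section \ref{disc} discusses limitations. Proofs are in the Appendix.

\section{Background}\label{back}

\subsection{Identification of the average treatment effect}

The data are $n$ independent copies of $(W,A,Y)\sim P_0$, with covariates $W\in[0,1]^p$, a binary treatment $A$ and an outcome $Y$. Write $\Qb(w)=\E(Y\mid A=1,W=w)$ and $\Gb(w)=\pr(A=1\mid W=w)$. Under consistency, no interference, ignorability and positivity, the mean counterfactual outcome under treatment is $\psi_0=\E\{\Qb(W)\}$. Where positivity fails, $\Qb$ denotes the conditional mean of the counterfactual outcome. We treat this arm only. Intervals for the two arms combine by a union bound.

As in \citet{ak21}, we condition on the \emph{design} $(W_i,A_i)_{i\le n}$, take as target
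\[
\psi_n=P_n\Qb=\frac1n\sum_{i=1}^n\Qb(W_i),
\]
and assume that, given the design, the errors $\varepsilon_i=Y_i-\Qb(W_i)$ of the treated units are independent standard Normal. A confidence limit for $\psi_n$ becomes one for $\psi_0$ by Hoeffding's inequality, at an extra cost of order $n^{-1/2}$.

\subsection{The highly adaptive lasso model with known signs}

Let $\phi_u(w)=I(w\ge u)$. The highly adaptive lasso \citep{benkeser16} works with functions $f=\int\phi_u\,d\mu_f(u)$, where $\mu_f$ is a finite signed measure on $[0,1]^p$. The variation norm $\|f\|_v$ is the total variation of $\mu_f$ \citep[Proposition 3]{munch24}. Because $\phi_u\phi_{u'}=\phi_{u\vee u'}$, we have $\|ff'\|_v\le\|f\|_v\|f'\|_v$.

Let $\cJ\subset\{1,\dots,p\}$ index the suspected instruments. Write $x\preceq y$ if $x_j\le y_j$ for $j\in\cJ$ and $x_j=y_j$ otherwise. For a given $M\ge1$, our model for $\Qb$ is the convex set
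\[
\cQ=\{f:\ 0\le f\le1,\ \|f\|_v\le M,\ f(x)\le f(y)\text{ whenever }x\preceq y\}.
\]
A covariate in $\cJ$ may be an instrument everywhere, in some regions, or nowhere. The other covariates carry no sign restriction. We do not model $\Gb$.

\subsection{Honest confidence limits}

Fix $\alpha\le0.025$ and let $z=z_{1-\alpha}$. An upper limit $U$ is \emph{honest} if $\pr_f(U\ge P_nf\mid\text{design})\ge1-\alpha$ for every $f\in\cQ$ and every design. Lower limits are treated likewise. An interval is honest if it has coverage at least $1-2\alpha$ in the same sense.

Put $\|h\|_A^2=\sum_iA_ih(W_i)^2$, and define the local moduli
\[
\omega_n^{\pm}(f,t)=\sup\{\pm P_n(f'-f):\ f'\in\cQ,\ \|f'-f\|_A\le t\},\qquad r_n(f)=\omega_n^+(f,1)+\omega_n^-(f,1).
\]
By the Neyman--Pearson lemma, an event of probability at most $\beta$ under $f'$ has probability at most $\Phi(\|f'-f\|_A-z_{1-\beta})$ under $f$. Applying this to $\{U<P_nf'\}$ shows that every honest $U$ satisfies
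\begin{equation}\label{np}
\pr_f\{U<P_nf+\omega_n^+(f,z)\mid\text{design}\}\le1/2 .
\end{equation}
In the same way, an honest interval misses $P_nf'$ with probability at most $0.26$ when $\|f'-f\|_A\le1$. Its expected length at $f$ is therefore at least $0.4\,r_n(f)$. Conversely, an honest interval tailored to one given $f$ has expected length at most a constant times $r_n(f)$ at that $f$ \citep{clx13,ak18}. We call $r_n(\Qb)$ the \emph{oracle length}.

\section{Methodology}\label{meth}

\subsection{One-sided outcome-adaptive propensity scores}

Suppose a unit at $x$ is represented by a treated unit at some $y\succeq x$. This can only bias the estimate upward, so an upper limit remains valid. If also $\Qb(x)=\Qb(y)$, there is no bias. We call such a pair $(x,y)$ a \emph{tie}. Ties let us move weight away from regions with few treated units.

Let $\bar G^+$ be the $L^2(P_0)$ projection of $\Gb$ onto the functions $h$ with $h(x)\ge h(y)$ for all ties whose two points lie outside some null set. Define $\bar G^-$ with the inequality reversed, and set
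\[
\sigma_\pm^2=\E\{1/\bar G^\pm(W)\}\in[1,\infty].
\]
For example, let $p=1$ and let $\Qb$ be constant on one interval and strictly increasing elsewhere. The outcome highly adaptive lasso aims to replace $\Gb$ on that interval by its average. The scores $\bar G^+$ and $\bar G^-$ replace it by its decreasing and increasing regressions. In general, Lemma \ref{l1} gives
\begin{equation}\label{order}
\E\bigl[1/\pr\{A=1\mid\Qb(W)\}\bigr]\le\sigma_\pm^2\le\E\{1/\Gb(W)\}.
\end{equation}
The right side is the classical bound for $\psi_n$, and the left side corresponds to the estimator of \citet{benkeser20}. Our first result uses the following condition.
\begin{enumerate}
\item[A1.] $\Gb(W)>0$ almost surely, $\Qb\in\cQ$, $\|\Qb\|_v<M$, and $\Qb$ is bounded away from 0 and 1.
\end{enumerate}

\begin{theorem}\label{t1}
Under A1, $n^{1/2}\omega_n^\pm(\Qb,t)\to t\sigma_\pm$ in probability for every $t>0$. Consequently, every sequence of honest upper limits satisfies
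\[
\limsup_{n\to\infty}\pr\{n^{1/2}(U_n-\psi_n)\le c\}\le1/2\qquad\text{for all }c<z\sigma_+ ,
\]
and the same holds for lower limits with $\sigma_-$.
\end{theorem}

If $\cJ$ is empty then $\bar G^\pm=\Gb$, and we recover the fact that screening cannot shorten an honest interval.

\subsection{Proposed confidence limits}\label{proc}

A \emph{pattern} $F$ is a finite set of pairs $(B,j)$, where $j\in\cJ$ and $B\subset(0,1)^p$ is an open box with rational corners. Let $\cQ_F$ consist of the $f\in\cQ$ that do not depend on $w_j$ within $B$, for each $(B,j)\in F$. When $p=1$, this says that all basis functions with knots in $B$ are instrumental. We call $F$ \emph{true} if $\Qb\in\cQ_F$. Fix an enumeration $F_1,F_2,\dots$ of the patterns and a tolerance $\epsilon>0$.

Set aside the first $n_0$ units as a pilot sample, where $n_0\to\infty$ and $n_0/n\to0$. In the steps below, $\|\cdot\|_A$ and all sums involving $\gamma$ run over the treated units outside the pilot.
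\begin{enumerate}
\item[(i)] \emph{Screen.} Retain $k\le n$ if some $f\in\cQ_{F_k}$ satisfies
\[
\sup_u\Bigl|\frac1{n_0}\sum_{i\le n_0}A_i\phi_u(W_i)\{Y_i-f(W_i)\}\Bigr|\le n_0^{-1/3}.
\]
\item[(ii)] \emph{Select.} Let $\Omega_k=\sup\{P_nh:h\in\cQ-\cQ_{F_k},\ \|h\|_A\le z\}$. Let $\hat k$ be the first retained index whose $\Omega_k$ is at most $1+\epsilon$ times the minimum over retained indices. Put $\hat k=1$ if none is retained.
\item[(iii)] \emph{Weight.} Choose $\gamma$ to minimize
\[
z\|\gamma\|+\sup\Bigl\{P_nh-\sum_i\gamma_ih(W_i):\ h\in\cQ-\cQ_{F_{\hat k}}\Bigr\}.
\]
\item[(iv)] \emph{Report}
\[
U_n=\sum_i\gamma_iY_i+\sup_{f\in\cQ}\Bigl\{P_nf-\sum_i\gamma_if(W_i)\Bigr\}+z\|\gamma\|.
\]
\end{enumerate}
The lower limit is the negative of the upper limit computed from $-Y$ and $-\cQ$. For a fixed submodel, steps (iii) and (iv) are the affine construction of \citet{donoho94} and \citet{ak18}. \citet{iw22} also pair a pilot step with affine weights. The pattern enters only through the weights, and the bias allowance in (iv) ranges over the whole model. A screening error therefore affects length but not coverage.

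\subsection{Statistical inference}

Define $\sigma_+(F)$ in the same way as $\sigma_+$, replacing ties by the pairs $(x,x+te_j)\in B\times B$ with $t\ge0$ and $(B,j)\in F$. We use two further conditions.
\begin{enumerate}
\item[A2.] $W$ has a positive Lebesgue density. Outside a null set, the two points of any tie lie in an open box on which $\Qb$ does not depend on the coordinates in which they differ.
\item[A3.] $\sigma_+(F)<\infty$ for some true pattern $F$.
\end{enumerate}
The condition on ties holds for every $\Qb\in\cQ$ when $p=1$. It also holds if $\Qb$ is real analytic on each cell of a finite rectangular grid, because a nonzero analytic function vanishes only on a null set. This covers step functions and splines. Condition A3 holds with $F=\emptyset$ if the classical bound is finite, but it is weaker than that requirement.

\begin{theorem}\label{t2}
The limit $U_n$ is honest for every $n$. Under A1--A3,
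\[
n^{1/2}(U_n-\psi_n)=s_nZ_n+t_n,\qquad 0\le zs_n\le t_n\le(1+\epsilon)z\sigma_++\op(1),
\]
where $Z_n$ is standard Normal and independent of $(s_n,t_n)$. The same holds for the lower limit with $\sigma_-$ in place of $\sigma_+$ throughout.
\end{theorem}

By Theorem \ref{t1}, no honest limit improves on the asymptotic median excess of $U_n$ by more than the factor $1+\epsilon$, even if it is designed for the true $P_0$. No smoothness or estimation rate is assumed for $\Gb$.

Suppose that $W$ has a positive density and that, in each covariate of $\cJ$, the function $\Qb$ is either constant or strictly increasing. Then A2 holds, and one pattern $F$ accounts for all ties, so $\sigma_\pm(F)=\sigma_\pm$ by the proof of Lemma \ref{l4}. Under A1, honest inference at rate $n^{-1/2}$ is then possible \emph{if and only if} both $\E(1/\bar G^+)$ and $\E(1/\bar G^-)$ are finite.

\subsection{Inference without positivity}

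The length in Theorem \ref{t2} is a limit at a fixed distribution. We now fix an arbitrary design and ask how close one interval can come to the oracle length at all $f\in\cQ$ at once.

Let $p=1$ and $\cJ=\{1\}$, with distinct $W_i$. Number the treated units $1,\dots,N$ in increasing order of $W$, and add an artificial unit $N+1$ with known mean 1. Match each of the $n$ units to the first of these at or above it, and let $a_i$ be the fraction matched to $i$. Let $\Theta$ be the set of vectors with $0\le f_1\le\dots\le f_{N+1}=1$. We propose the following upper limit.
\begin{enumerate}
\item[(i)] \emph{Split.} Draw independent standard Normal $\xi_i$. Then $Y'=Y+\xi$ and $Y''=Y-\xi$ are independent, with coordinates of variance 2 \citep{rasines23}.
\item[(ii)] \emph{Bracket.} With $\kappa=(12\log n)^{1/2}$ and $I$ ranging over runs of consecutive indices, let
\[
\bar u_i=\min_{I\subset[i,N]}(\bar Y'_I+\kappa|I|^{-1/2}),\qquad \underline u_i=\max_{I\subset[1,i]}(\bar Y'_I-\kappa|I|^{-1/2}),
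\]
where $\bar Y'_I$ is the average over $I$. Clip both to $[0,1]$ and regard them as elements of $\Theta$. This is a band of the type studied by \citet{duembgen03}.
\item[(iii)] \emph{Set capacities.} For $\lambda>0$, let $u$ be the projection of $\bar u+a/\lambda$ onto $\Theta$, and put $T=\lambda(u-\underline u)_+$.
\item[(iv)] \emph{Pass excess weight upward.} Starting from $b_0=0$, for $i=1,\dots,N$ set
\[
\gamma_i=\min(T_i,\,b_{i-1}+a_i),\qquad b_i=b_{i-1}+a_i-\gamma_i .
\]
Put $\gamma_{N+1}=b_N+a_{N+1}$ and $b_{N+1}=0$.
\item[(v)] \emph{Report} the minimum over $\lambda\in\Lambda=\{2^{-l}:0\le l\le\lceil\log_2n\rceil\}$ of
\[
\sum_{i\le N}\gamma_iY_i''+\gamma_{N+1}+z_{1-\alpha/|\Lambda|}\Bigl(2\sum_{i\le N}\gamma_i^2\Bigr)^{1/2},
\]
clipped to $[0,1]$.
\end{enumerate}
The lower limit is obtained by reflection. Over a long stretch of instrumental basis functions the band is narrow, so capacities are small and weight is spread widely. Near a possible jump the band is wide, so weight is absorbed before it crosses the jump.

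\begin{theorem}\label{t3}
Let $n\ge3$ and fix any design.
\begin{enumerate}
\item[(a)] Let $p=1$ and $\cJ=\{1\}$, with distinct $W_i$. The interval above is honest. At every $f\in\cQ$, its expected length is at most
\[
C_\alpha(\log n)^{1/2}\min\bigl\{K^{1/6}\,r_n(f),\ r_n(f)^{8/9}\bigr\},
\]
where $K$ is the number of distinct values of $f$ on the design.
\item[(b)] For any $p$ and $\cJ$, there is an honest interval whose expected length at every $f\in\cQ$ is at most $C_{\alpha,p,M}(\log n)^{p/2}n^{1/6}r_n(f)$.
\end{enumerate}
\end{theorem}

When $r_n(f)$ is of order $n^{-1/2}$, these lengths are $n^{-4/9}$ and $n^{-1/3}$ up to logarithms. None of the exponents can be improved.

\begin{theorem}\label{t4}
\begin{enumerate}
\item[(a)] Let $p=1$ and $\cJ=\{1\}$. There are constants $c,K_0>0$ such that, if $K_0\le K\le n^{1/3}/2$, the following holds for some design with distinct $W_i$. Every honest interval has expected length at least $cK^{1/6}n^{-1/2}$ at some $f\in\cQ$ that takes at most $K$ values and has $r_n(f)\le5n^{-1/2}$. For the largest such $K$, this length is of order $n^{-4/9}$.
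\item[(b)] Let $|\cJ|\ge2$ and $\delta>0$. For all large $n$ there is a design on which every honest interval has expected length at least $n^{-1/3-\delta}$ at some $f\in\cQ$ with $r_n(f)\le4n^{-1/2}$.
\end{enumerate}
\end{theorem}

\section{Illustration}\label{ill}

Let $W=(W_1,W_2)$ be uniform on the unit square, let $\cJ=\{2\}$, and let $\Qb$ depend on $W_1$ alone. Let $\Gb=\eta$ when $1/4\le W_2<3/4$ and $\Gb=0.9$ otherwise. Each monotone regression pools the middle half with one outer quarter, so
\[
\sigma_+^2=\sigma_-^2=\frac{1/4}{0.9}+\frac{3/4}{0.3+2\eta/3}.
\]
The table compares this with the classical bound, and with the bound for an analyst who assumes that $W_2$ is an instrument. The entries are computed from these formulas, not simulated.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\eta=0.1$ & $\eta=0.01$ & $\eta=0.001$\\
\midrule
Classical bound & 5.56 & 50.56 & 500.56\\
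Honest bound $\sigma_\pm^2$ & 2.32 & 2.72 & 2.77\\
$W_2$ assumed to be an instrument & 2.00 & 2.20 & 2.22\\
\bottomrule
\end{tabular}
\end{center}

At $\eta=0.01$, the honest bound corresponds to 23\% of the classical length. It is 11\% longer than the interval that assumes $W_2$ away, and it remains valid if $W_2$ is a confounder.

The gain need not be two-sided. If instead $\Gb=\eta$ for $W_2<1/2$ and $\Gb=0.9$ otherwise, then $\sigma_+^2$ equals the last row and $\sigma_-^2$ equals the first. By Theorem \ref{t1}, no honest method can shorten the lower limit in that case.

\section{Discussion}\label{disc}

Knowing the sign of a possible effect is enough to reconcile screening for instruments with uniform validity. The outcomes are used to choose weights, and the sign restriction makes every choice safe.

Some limits should be noted. The optimality results concern the sample target under Normal errors of known variance. The limits of Section \ref{proc} remain honest for any outcome in $[0,1]$ if $z$ is replaced by $\{\log(1/\alpha)/2\}^{1/2}$, by Hoeffding's inequality, but we claim no sharp constant there. With several covariates, the gain comes from regions where $\Qb$ is free of a monotone covariate. Theorem \ref{t1} shows that an absent interaction alone yields none. The enumeration of patterns has not been designed for fast computation. Finally, Theorems \ref{t3} and \ref{t4} match only in their exponents, and they leave open the exponent for one monotone covariate alongside unrestricted ones.

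\appendix
\section{Appendix}

We treat upper limits. The arguments for lower limits are the same with all pairs reversed. Write $g=\Gb$ and $\|h\|_g^2=P_0(gh^2)$. Suprema over function classes are understood in outer probability.

We use one fact from empirical process theory. For square-integrable $\rho$, the class $\{\rho h:\|h\|_v\le C\}$ is Donsker, and hence Glivenko--Cantelli. Indeed, it lies in a multiple of the closed symmetric convex hull of the VC-subgraph class $\{\rho\phi_u\}$ \citep[Sections 2.6 and 2.10]{vw96}. Also, because $g>0$, a sequence with $\|h_k\|_g\to0$ tends to zero in $P_0$-measure.

\subsection{Proof of Theorem \ref{t1}}

For a set $\cR$ of pairs, let $\cK(\cR)$ consist of the measurable $h$ such that $h(x)\le h(y)$ for all $(x,y)\in\cR$ with $x,y$ outside some null set. This convex cone is closed under almost sure limits and under nondecreasing transformations. Let $G$ be the $L^2(P_0)$ projection of $g$ onto $-\cK(\cR)$, and let $\sigma(\cR)^2=P_0(1/G)$. Then $\sigma_+=\sigma(\cR_0)$, where $\cR_0$ is the set of ties. We write $\cR_F$ for the pairs that define $\sigma_+(F)$. The first lemma rests on properties of monotone regression that go back to \citet{brunk65}.

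\begin{lemma}\label{l1}
We have $\E(g\mid G)=G>0$ almost surely. Every bounded $h\in\cK(\cR)$ satisfies $P_0h\le P_0(gh/G)$. Moreover, $\sigma(\cR)$ is the supremum of $P_0h/\|h\|_g$ over nonzero bounded $h\in\cK(\cR)$, and nonnegative $h$ suffice.
\end{lemma}

\begin{proof}
Let $\varphi\ge0$ be bounded and Lipschitz. For small $t>0$, the expression $G-t\varphi(G)h$ is nondecreasing in $G$ and nonincreasing in $h$, so it belongs to $-\cK(\cR)$. The projection inequality gives $P_0\{(g-G)\varphi(G)h\}\ge0$. Hence $\E\{(g-G)h\mid G\}\ge0$. Taking $h=\pm1$ gives the first claim, and dividing by $G$ gives the second. Since $P_0(g/G^2)=\sigma(\cR)^2$, the Cauchy--Schwarz inequality yields $P_0h\le\sigma(\cR)\|h\|_g$. Conversely, $h=\min(1/G,c)$ lies in $\cK(\cR)$ and has $\|h\|_g^2=P_0(Gh^2)\le P_0h$. Its ratio is at least $(P_0h)^{1/2}$, which tends to $\sigma(\cR)$ as $c\to\infty$.
\end{proof}

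The cone $\cK(\cR_0)$ contains all functions of $\Qb$ and is contained in the set of all functions, which proves (\ref{order}).

The next two lemmas also hold when the pilot is left out of $\|\cdot\|_A$, because omitting it changes $P_nh$ by $O_{\mathrm p}(n_0^{1/2}/n)=\op(n^{-1/2})$, uniformly over $h\in\cQ-\cQ$. Lemma \ref{l2} is a one-sided version of an argument of \citet{hw21}.

\begin{lemma}\label{l2}
If $\sigma(\cR)<\infty$, then
\[
n^{1/2}\sup\{P_nh:\ h\in(\cQ-\cQ)\cap\cK(\cR),\ \|h\|_A\le t\}\le t\sigma(\cR)+\op(1).
\]
\end{lemma}

\begin{proof}
The function $\rho=1-A/G$ is square-integrable, and
\[
P_nh=P_n(Ah/G)+P_0(\rho h)+(P_n-P_0)(\rho h).
\]
The first term is at most $tn^{-1/2}\{P_n(A/G^2)\}^{1/2}$, and $P_n(A/G^2)\to\sigma(\cR)^2$. The second is nonpositive by Lemma \ref{l1}. For the third, note that $P_n(Ah^2)\le t^2/n$ and $\|h^2\|_v\le4M^2$. The Glivenko--Cantelli property gives $\|h\|_g=\op(1)$, uniformly over the admissible $h$. As $|h|\le1$, it follows that $P_0(\rho^2h^2)=\op(1)$ uniformly. By asymptotic equicontinuity, the third term is $\op(n^{-1/2})$ uniformly.
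\end{proof}

\begin{lemma}\label{l3}
Assume A1, and let $f_n\in\cQ$ be random with $P_0|f_n-\Qb|=\op(1)$. For every $s<\sigma_+$, we have $n^{1/2}\omega_n^+(f_n,t)\ge ts$ with probability tending to one.
\end{lemma}

\begin{proof}
We may take $s>0$. By Lemma \ref{l1}, choose $h\in\cK(\cR_0)$ with $0\le h\le1$ and $P_0h>s\|h\|_g$. We first approximate $h$ by a feasible direction.

By Lusin's theorem there is a compact set $D$, of probability arbitrarily close to one, that avoids the null set of $h$ and on which $h$ and $\Qb$ are continuous. For $(q,w)\in[0,1]^{1+p}$, define
\[
H_l(q,w)=\max_{x\in D}\Bigl[h(x)-l\Bigl\{|\Qb(x)-q|+\sum_{j\in\cJ}(x_j-w_j)_++\sum_{j\notin\cJ}|x_j-w_j|\Bigr\}\Bigr]_+ .
\]
This function is continuous, takes values in $[0,1]$, and is nondecreasing in $w_j$ for $j\in\cJ$. For $w\in D$ and $q=\Qb(w)$, the expression in braces vanishes exactly when $(x,w)$ is a tie, and then $h(x)\le h(w)$. By compactness, $H_l\{\Qb(w),w\}\to h(w)$ on $D$ as $l\to\infty$. Bernstein polynomials approximate $H_l$ uniformly and preserve monotonicity in each coordinate. We may therefore assume that $h(w)=H\{\Qb(w),w\}$ for a polynomial $H$ that is nondecreasing in each $w_j$, $j\in\cJ$, and still have $P_0h>s\|h\|_g$.

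This $h$ has finite variation norm. For small $c>0$, the map $q\mapsto q+cH(q,w)$ is nondecreasing. By A1, $f'=\Qb+ch$ then belongs to $\cQ$ for small $c$. Put $h_n=f'-f_n$. By the Glivenko--Cantelli property, $P_nh_n\to cP_0h$ and $n^{-1/2}\|h_n\|_A\to c\|h\|_g>0$ in probability. By convexity, $f_n+th_n/\|h_n\|_A\in\cQ$ with probability tending to one. Hence $\omega_n^+(f_n,t)\ge tP_nh_n/\|h_n\|_A$, which proves the claim.
\end{proof}

Since $\cQ-\Qb\subset\cK(\cR_0)$, Lemmas \ref{l2} and \ref{l3} give the limit in Theorem \ref{t1}. The second assertion follows from (\ref{np}). \qed

\subsection{Proof of Theorem \ref{t2}}

\begin{lemma}\label{l4}
Under A1--A3, the infimum of $\sigma_+(F)$ over true patterns equals $\sigma_+$.
\end{lemma}

\begin{proof}
For true $F$ we have $\cR_F\subset\cR_0$, so $\sigma_+(F)\ge\sigma_+$. Take true patterns $F^0\subset F^1\subset\cdots$ that exhaust the true pairs $(B,j)$, with $\sigma_+(F^0)<\infty$. Let $s=\lim_k\sigma_+(F^k)$. Choose bounded $h_k\ge0$ in $\cK(\cR_{F^k})$ with $\|h_k\|_g\le1$ and $P_0h_k\to s$. By weak compactness and Mazur's lemma, we may replace $h_k$ by a convex combination of later terms and assume that $h_k\to h$ in $\|\cdot\|_g$ and almost surely. Lemma \ref{l1} gives $P_0(h_k-c)_+\le\sigma_+(F^0)\|(h_k-c)_+\|_g$, so
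\begin{equation}\label{trunc}
s\le P_0(h\wedge c)+\sigma_+(F^0)\|(h-c)_+\|_g\qquad(c>0).
\end{equation}

The bounded function $h\wedge c$ lies in every $\cK(\cR_{F^k})$. We claim that it lies in $\cK(\cR_0)$. Let $(x,y)$ be a tie between interior Lebesgue points of $h\wedge c$ outside the null set of A2. There is a rational open box $B$ containing both points such that $(B,j)$ is true whenever $x_j<y_j$. Move a small cube from $x$ to $y$, one coordinate at a time. The average of $h\wedge c$ over the cube does not decrease. Shrinking the cube proves the claim.

Thus $P_0(h\wedge c)\le\sigma_+$. Letting $c\to\infty$ in (\ref{trunc}) gives $s\le\sigma_+$.
\end{proof}

\emph{Coverage.} Given the design and the pilot, $\gamma$ is fixed. By step (iv), $U_n-\psi_n=\sum\gamma_i\varepsilon_i+d_n$, where $d_n\ge z\|\gamma\|$ is also fixed. This proves honesty, and gives the stated representation with $s_n=n^{1/2}\|\gamma\|$ and $t_n=n^{1/2}d_n$.

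\emph{Weights.} Write $z\|\gamma\|=\sup_{\|v\|\le z}\ip{\gamma}{v}$. By the minimax theorem, the minimum in step (iii) equals $\Omega_{\hat k}$. It is attained because the objective is continuous and at least $z\|\gamma\|$. If $F_{\hat k}$ is true, then $f-\Qb\in\cQ-\cQ_{F_{\hat k}}$ for all $f\in\cQ$, so $d_n\le\Omega_{\hat k}$.

\emph{Screening.} With probability tending to one, $f=\Qb$ satisfies the inequality in step (i). Then all true $F_k$ with $k\le n$ are retained. Uniformly over all $f\in\cQ$ that satisfy the inequality, the Glivenko--Cantelli property gives
\[
\|f-\Qb\|_g^2\le2M\sup_u|P_0\{g\phi_u(f-\Qb)\}|=\op(1),
\]
and hence $P_0|f-\Qb|=\op(1)$. If $F$ is false, then $\Qb$ is at positive $L^1(P_0)$ distance from $\cQ_F$. Otherwise $\Qb$ would satisfy the restrictions of $F$ almost everywhere, and so everywhere by right-continuity. Each fixed false pattern is therefore discarded with probability tending to one.

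\emph{Selection.} Let $\Omega_*$ be the minimum of $\Omega_k$ over retained $k$. We have $\Omega_k\ge\omega_n^+(f,z)$ for each $f\in\cQ_{F_k}$. Applying Lemma \ref{l3} to a function that passes step (i) for the minimizing index gives $n^{1/2}\Omega_*\ge z\sigma_+-\op(1)$. Lemmas \ref{l2} and \ref{l4} give the reverse inequality. By Lemma \ref{l4}, fix a true $F_{k_0}$ with $\sigma_+(F_{k_0})<(1+\epsilon)\sigma_+$. By Lemma \ref{l2}, $k_0$ qualifies in step (ii) with probability tending to one, and then $\hat k\le k_0$. Only finitely many false patterns precede $k_0$, so $F_{\hat k}$ is true with probability tending to one. On that event, $t_n\le(1+\epsilon)n^{1/2}\Omega_*$. \qed

\subsection{Proof of Theorem \ref{t3}}

Denote the true function by $\Qb$ and put $r=r_n(\Qb)$. Clearly $r\le1$. Moving $\Qb$ a fraction $n^{-1/2}$ of the way toward each of the constants 0 and 1 shows that $r\ge n^{-1/2}$. By convexity, $\omega_n^\pm(\Qb,t)\le\max(1,t)\,\omega_n^\pm(\Qb,1)$.

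\medskip\noindent\textbf{Part (a).} Let $\theta\in\Theta$ be the vector of true means. Then $\ip a\theta\ge\psi_n$. Each $f\in\Theta$ extends to a member of $\cQ$ that gives every unit the value of its match. Therefore
\begin{equation}\label{mod}
-\omega_n^-(\Qb,1)(1+\|f-\theta\|)\le\ip af-\psi_n\le\omega_n^+(\Qb,1)(1+\|f-\theta\|).
\end{equation}
The set $\Theta$ is closed under coordinatewise maxima and minima.

\emph{Step 1: coverage.} Since $\gamma_i-a_i=b_{i-1}-b_i$, summation by parts gives
\begin{equation}\label{parts}
\ip{\gamma-a}{f}=\sum_{i\le N}b_i(f_{i+1}-f_i)\ge0\qquad(f\in\Theta).
\end{equation}
So $\ip\gamma\theta\ge\psi_n$, whatever the capacities. The weights are independent of $Y''$, and a union bound over $\Lambda$ proves honesty.

\emph{Step 2: an identity.} For $f\in\Theta$, let $f^*_i=f_j$, where $j$ is the first index at or after $i$ with $b_j=0$. Then $f\le f^*\in\Theta$. If $b_i>0$, then $f^*_i=f^*_{i+1}$ and $\gamma_i=T_i$. If $b_i=0$, then $f_i^*=f_i$. By (\ref{parts}), $\ip{\gamma-a}{f^*}=0$, and so
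\begin{equation}\label{dual}
\ip{\gamma-a}{f}=\ip{a-\gamma}{f^*-f}=\ip{a-T}{f^*-f}.
\end{equation}

\emph{Step 3: the band.} With probability at least $1-2/n$, we have $|\bar Y'_I-\bar\theta_I|\le\kappa|I|^{-1/2}$ for all runs $I$. We work on this event, where $\underline u\le\theta\le\bar u$. Suppose that $1,\dots,N$ splits into $K'$ runs, on each of which $\theta$ varies by at most $\tau$. If the run containing $i$ ends at $j$, then $\bar u_i-\theta_i\le\tau+2\kappa(j-i+1)^{-1/2}$. A similar bound holds for $\underline u$. Summing squares,
\begin{equation}\label{band}
\max\bigl\{\|(\bar u-\theta-\tau)_+\|,\ \|(\theta-\underline u-\tau)_+\|\bigr\}\le R:=2\kappa\{K'(1+\log n)\}^{1/2}.
\end{equation}

The vector $u$ is the unique maximizer of $\ip af-\lambda\|f-\bar u\|^2/2$ over $\Theta$. Replacing $u$ by $u\vee\bar u$ cannot lower this objective, so $u\ge\bar u$. In particular $T=\lambda(u-\underline u)$. Optimality gives $\ip a{f-u}\le\lambda\ip{u-\bar u}{f-u}$ for all $f\in\Theta$. With $S=\ip a{u-\underline u}$, it follows that
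\begin{equation}\label{opt}
\lambda\|u-\bar u\|^2\le S,\qquad\text{and}\qquad\ip{a-T}{f-u}\le0\quad\text{whenever }u\le f\in\Theta.
\end{equation}

\emph{Step 4: bias.} Write $\theta^*-\theta=h_1+h_2$, with $h_1=(\theta^*\wedge u)-\theta$ and $h_2=(\theta^*\vee u)-u$. By (\ref{opt}), $\ip{a-T}{h_2}\le0$. Also $0\le\lambda h_1\le T$, so $\ip T{h_1}\ge\lambda\|h_1\|^2$. Now (\ref{dual}) and (\ref{mod}) give
\begin{equation}\label{bias}
\ip\gamma\theta-\psi_n\le\ip a{\theta+h_1}-\psi_n-\lambda\|h_1\|^2\le r+r\|h_1\|-\lambda\|h_1\|^2\le r+\frac{r^2}{4\lambda}.
\end{equation}

\emph{Step 5: variance.} By (\ref{dual}) and (\ref{opt}), $\ip{\gamma-a}u\le0$. By (\ref{parts}), $\ip{\gamma-a}{\underline u}\ge0$. Since $0\le\gamma_i\le T_i$ for $i\le N$,
\[
\sum_{i\le N}\gamma_i^2\le\lambda\ip\gamma{u-\underline u}\le\lambda S.
\]
Apply (\ref{mod}) to $\theta\vee(u-\tau)$ and to $\theta\wedge(\underline u+\tau)$. With (\ref{band}) and (\ref{opt}), this gives
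\[
S\le2\tau+r\{1+R+(S/\lambda)^{1/2}\}.
\]
Hence $S\le S_0+r^2/\lambda$, where $S_0=4\tau+2r(1+R)$, and
\begin{equation}\label{var}
\sum_{i\le N}\gamma_i^2\le\lambda S_0+r^2.
\end{equation}

\emph{Step 6: balancing.} Put $\ell=r^{2/3}S_0^{1/3}\ge r$. We claim that the expected positive excess of the upper limit over $\psi_n$ is at most $Cz_{1-\alpha/|\Lambda|}\,\ell$. This is trivial if $\ell\ge1$. Otherwise $r^2/\ell$ lies in $[1/n,1]$, and some $\lambda\in\Lambda$ is within a factor 2 of it. For this $\lambda$, the bound (\ref{bias}) is $O(\ell)$ and the bound (\ref{var}) is $O(\ell^2)$. The event excluded in Step 3 contributes at most $2/n$. This proves the claim.

Taking $\tau=0$ and $K'\le K$ gives $\ell\le CrK^{1/6}(\log n)^{1/3}$. Taking $\tau=r^{2/3}$ and $K'\le2/\tau$ gives $\ell\le Cr^{8/9}(\log n)^{1/3}$. Finally, $z_{1-\alpha/|\Lambda|}\le C_\alpha(\log n)^{1/6}$. The same bounds hold for the lower limit, which proves (a).

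\medskip\noindent\textbf{Part (b).} We use a range tree \citep{bentley80}. Sort the treated units by the first covariate in decreasing order, form the dyadic blocks, and repeat within each block with the next covariate. With $V=(1+\log_2n)^p$, each unit lies in at most $V$ final blocks. Each set $\{i:W_i\ge u\}$ is a disjoint union of at most $V$ of them.

Let $\Pi$ be the projection onto the span of the indicators of blocks with more than $n^{2/3}$ units. Its rank is at most $Vn^{1/3}$, and $\|(I-\Pi)\phi_u\|^2\le Vn^{2/3}$. There are at most $(n+1)^p$ distinct vectors $\phi_u$. By Normal tail bounds, there is $c_n\le C_{\alpha,p}Vn^{1/3}$ such that $f=\Qb$ satisfies
\[
\|\Pi(Y-f)\|^2\le c_n,\qquad\sup_u|\ip{(I-\Pi)\phi_u}{Y-f}|\le c_n
\]
with probability at least $1-\alpha/n$. Report the range of $P_nf$ over all $f\in\cQ$ that satisfy these inequalities. This interval is honest. The difference $h$ of two such functions has $\|\Pi h\|^2\le4c_n$ and
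\[
\|(I-\Pi)h\|^2=\int\ip{(I-\Pi)\phi_u}{h}\,d\mu_h(u)\le4Mc_n.
\]
The expected length is therefore at most $r[1+\{4(1+M)c_n\}^{1/2}]+1/n$. \qed

\subsection{Proof of Theorem \ref{t4}}

We use the standard method of two priors. Suppose that two priors on $\cQ$ give data distributions within total variation $0.05$. Suppose the first puts mass at least $0.95$ on a set $\mathcal F$ on which $P_nf\le t_1$, and the second puts mass at least $0.95$ on $\{P_nf\ge t_2\}$. Let $[L,U]$ be honest. Under the first prior, $U\ge t_2$ with probability at least $0.85$, and the event $\{f\in\mathcal F,\ L\le t_1\}$ has probability at least $0.9$. So the expected length is at least $0.75(t_2-t_1)$ at some $f\in\mathcal F$.

\medskip\noindent\textbf{Part (a).} Put
\[
m=K-1,\quad k=\lfloor n/(4m)\rfloor,\quad\pi=m^{-1/3}/10,\quad k'=\lceil\pi k\rceil,\quad\Delta=k^{-1/2}.
\]
For $K_0$ large, we have $m\Delta\le1$, $k'\le2\pi k$ and $n/8\le mk\le n/4$.

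The design has consecutive sites $j=0,\dots,m-1$. From left to right, each site consists of a block $B_1$ of $k$ treated units, a block $B_2$ of $k$ controls, a block $B_3$ of $k'$ treated units and a block $B_4$ of $k$ treated units. Leftover units are treated, come first, and have mean 0.

On site $j$, the function equals $j\Delta$, except on \emph{raised} blocks, where it equals $(j+1)\Delta$. Mark each site independently with probability $\pi$. The first prior raises $B_4$ at marked sites. The second raises $B_2$, $B_3$ and $B_4$. All these functions are nondecreasing and take at most $K$ values.

Let $\varphi_0$ be the density of the data from an unmarked site, and let $\varphi_1,\varphi_2$ be those from a marked site under the two priors. The $\chi^2$ divergence between the two mixtures at one site is at most
\[
\frac{\pi^2}{1-\pi}\int\frac{(\varphi_2-\varphi_1)^2}{\varphi_0}=\frac{\pi^2}{1-\pi}\,e^{k\Delta^2}\bigl(e^{k'\Delta^2}-1\bigr)\le7\pi^3 .
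\]
Over all sites it is at most $e^{0.007}-1$, so the total variation distance is below $0.05$.

For $K_0$ large, the number $s$ of marked sites lies in $[0.9m\pi,1.1m\pi]$ with probability at least $0.95$. Let $\mathcal F$ consist of the corresponding functions of the first prior. Relative to the function with no marks, $P_nf$ rises by $sk\Delta/n$ under the first prior and by at least $2sk\Delta/n$ under the second. We may thus take
\[
t_2-t_1=0.7\,m\pi k\Delta/n\ge0.07\,m^{1/6}(8n)^{-1/2}.
\]

It remains to bound $r_n(f)$ on $\mathcal F$. For $f'\in\cQ$, the difference $h=f'-f$ is nondecreasing wherever $f$ is constant. Hence $\sum_{B_2}h\ge\sum_{B_1}h$ at every site. Also $\sum_{B_2}h\le\sum_{B_4}h$ at unmarked sites, and $\sum_{B_2}h\le(k/k')\sum_{B_3}h$ at marked sites. By the Cauchy--Schwarz inequality,
\[
-(4n)^{1/2}\|h\|_A\le nP_nh\le(4n+4sk^2/k')^{1/2}\|h\|_A\le(5.1n)^{1/2}\|h\|_A .
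\]
So $r_n(f)\le5n^{-1/2}$.

\medskip\noindent\textbf{Part (b).} We use two monotone covariates and hold the others fixed. Choose an integer $q\ge2$ with $1/(6q)<\delta$, and put
\[
m=\lfloor n^{1/3}\rfloor,\qquad k=\Bigl\lfloor\frac n{(q+2)m}\Bigr\rfloor\le2m^2,\qquad\Delta=\frac{m^{-1-1/(2q)}}{10q}.
\]
Site $j=0,\dots,m-1$ lies in the square $(j/m,(j+1)/m)^2$. It has a bottom point, a middle point above it, and $q$ mutually incomparable top points above the middle point. Each point carries $k$ units, and only those at the middle point are controls. Leftover units are treated and placed at the origin.

The function again equals $j\Delta$ on site $j$, plus $\Delta$ at raised points. Independently over sites, the first prior leaves a uniformly chosen subset of top points of odd size unraised, and raises the other top points. The second prior does the same with a subset of even size. When that subset is empty, it also raises the middle point.

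Each such function extends to $\Delta$ times a sum of $m$ indicators, each of a union of at most $q$ planar quadrants. At a site with no raised point, we use the quadrant at the upper corner of its square. Each indicator has variation norm at most $2q$, so the function lies in $\cQ$. Under the first prior, the middle point is tied both with the bottom point and with some top point. The argument of part (a) gives $r_n(f)\le4n^{-1/2}$.

Let $\varphi_0,\varphi_1$ be the densities of the data at an unraised and a raised top point. Put $\bar\varphi=(\varphi_0+\varphi_1)/2$ and $\zeta=(\varphi_1-\varphi_0)/(\varphi_1+\varphi_0)$. Under the two priors, the top points of a site have joint densities $\bar\varphi^{\otimes q}(1\mp\zeta^{\otimes q})$. We have
\[
\int\zeta^2\bar\varphi\le\int(\varphi_1^{1/2}-\varphi_0^{1/2})^2\le k\Delta^2/4,\qquad\{(1+x)^{1/2}-(1-x)^{1/2}\}^2\le2x^2\quad(|x|\le1).
\]
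The squared Hellinger distance over all sites is therefore at most $2m(k\Delta^2/4)^q\le2(200q^2)^{-q}$. So the total variation distance is below $0.05$.

Each top point is raised with probability $1/2$ under both priors. The prior means of $P_nf$ therefore differ by $2^{1-q}mk\Delta/n$, which is of order $\Delta$. The prior standard deviations are $O(\Delta m^{-1/2})$. By Chebyshev's inequality, for large $n$ we may take $t_2-t_1\ge c_q\Delta\ge c_q'\,n^{-1/3-1/(6q)}$, which proves (b). \qed

\end{document}
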